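# On the steady-state optimality of standard finite-control-set MPC with an application to power amplifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prompted by the lack of steady-state guarantees for the most common predictive controller in power electronics, this paper analyzes standard finite-control-set model predictive control (FCS-MPC), which penalizes only the output error and the input changes. We consider stable, square, minimum-phase linear plants of uniform relative degree $d$, with input levels on a lattice and strictly attainable references. Let $h$ be the sampling time, $N$ the horizon and $\lambda$ the switching weight, and let $\tau\approx\max\{h,(\lambda h)^{1/(2d+1)}\}$ be small. We prove that if $Nh$ exceeds a constant, then from every initial state the steady-state RMS error is $O(\tau^d)$ and the switching frequency is $O(1/\tau)$. If $Nh$ is also bounded, the steady-state peak error is $O(\tau^d)$. For constant references in general position, no input improves this trade-off in order. For such references and horizons, as $\tau$ and $h/\tau$ tend to zero, the average cost is asymptotically equal to the minimum over all input sequences, including all limit cycles. For single-input plants with $d\ge3$, a constant reference and a small switching weight, a horizon of order $1/h$ is also necessary for practical stability. For a third-order amplifier model, short horizons leave a permanent error after start-up, however fast the sampling.

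## I. INTRODUCTION

FCS-MPC drives the switches of a power converter directly, without a modulator. In its standard form it penalizes the output tracking error and the changes of the switch positions, and it uses no terminal set or specially designed terminal cost. What is known about its steady state comes mostly from simulations and experiments. In [3], tuning rules are obtained in this way. In [4], long horizons are observed to bring the current distortion close to that of optimized pulse patterns.

Existing guarantees concern other controllers or other settings. In [5], practical stability is obtained from terminal ingredients, with quantization treated as a disturbance. In [6], a relaxed MPC problem is solved and its solution is rounded, with an error of first order in the switching step. In [7], [8], terminal ingredients are avoided, but the stage cost must be controllable to zero, which a finite control set generally rules out. The natural framework is then economic MPC [9]. It is shown in [10], however, that economic MPC can remain suboptimal for arbitrarily long horizons when the optimal operation is periodic.

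Recently, Xu, Damsma and Lazar [1] responded to the unpredictable steady state of the standard controller by tracking a precomputed limit cycle instead; see also [2]. In their amplifier example, the standard controller fails for short horizons, and otherwise has several times the ripple of the best cycle of period six. This raises two questions: how far is the standard controller from the best possible steady state, and how long must its horizon be?

We answer both in the fast-switching limit, for stable, square, minimum-phase plants of uniform relative degree $d$, with lattice input levels, strictly attainable references and no state constraints.

1. A horizon of order $1/h$ gives global convergence to an error of order $\tau^d$, also for time-varying references (Theorem III.8). This order is optimal if the averaged input is uniformly continuous and avoids the input levels (Theorem III.1).
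2. For such horizons and constant references in general position, the ratio of the closed-loop cost to the best possible cost tends to one as $\tau\to0$ and $h/\tau\to0$ (Theorem III.10).
3. A horizon covering a large fixed number of switching periods gives error $O(\tau^d)$ locally (Theorem III.9). For one input, $d\ge3$, a constant reference and a small switching weight, horizons $N=o(1/h)$ are not practically stabilizing (Theorems III.12 and IV.1).

To our knowledge, no such guarantees were known for the standard controller. Accuracy of order $h^d$ is known for purpose-built sliding-mode controllers [11] and sigma-delta modulators [12]. Our proofs borrow sum-up rounding [13], Prouhet's construction of equal power sums, the comparison of consecutive horizons from [9], and cut-and-paste arguments in the spirit of [14]. The instability for short horizons rests on the classical instability of relay loops of relative degree at least three [15], [16].

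## II. PRELIMINARIES

We consider the plant
$$\dot x=Ax+Bv,\qquad y=Cx,\qquad v=\Gamma(u),\tag{1}$$
where $x\in\mathbb R^n$ and $v,y\in\mathbb R^m$. The switch position $u$ ranges over a finite set of vectors $\mathbb U$. The elements of $\mathbb V=\Gamma(\mathbb U)$ are called *levels*. The following assumptions hold throughout.

- **A1.** $A$ is Hurwitz.
- **A2.** $CA^jB=0$ for $0\le j<d-1$, the matrix $CA^{d-1}B$ is invertible, and all invariant zeros have negative real part.
- **A3.** The differences of levels generate a discrete subgroup $\Lambda$ of $\mathbb R^m$.
- **A4.** The reference is $y_{ref}=C\bar x$, where $\dot{\bar x}=A\bar x+B\bar v$ and $\bar v$ is measurable with values in a compact set $\mathbb K\subset\operatorname{int}\operatorname{conv}\mathbb V$.

Assumption A3 holds for $\mathbb V=\{0,1\}^m$ and for equally spaced multilevel converters. A *constant reference* means that $\bar x$ and $\bar v$ are constant. A linear change of $v$ makes $CA^{d-1}B=I$.

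The symbols $K$, $c$ and $\lesssim$ involve positive constants that never depend on $h$, $N$, $\lambda$ or the initial state. The *jet* of a function $q$ is $(q,\dot q,\dots,q^{(d-1)})$, and its *gauge* is $\max_{0\le j<d}|q^{(j)}|^{1/(d-j)}$.

### A. Standard FCS-MPC

The times $t_k=kh$ are called *grid times*. An input is *admissible* if it is constant on each $[t_k,t_{k+1})$. With $R\succ0$ fixed and $\lambda\ge0$, the controller solves
$$\min_{u_{0|k},\dots,u_{N-1|k}\in\mathbb U}\ \sum_{i=1}^{N}|y_{i|k}-y_{ref}(t_{k+i})|^2+\lambda\sum_{i=0}^{N-1}\|u_{i|k}-u_{i-1|k}\|_R^2,\tag{2}$$
where $u_{-1|k}=u(k-1)$, and applies $u_{0|k}$. Ties are broken arbitrarily. An output weight can be absorbed into $C$.

Put $T=Nh$, $z=x-\bar x$ and $e=Cz$, and define
$$E(a,b)=h\!\!\sum_{a<t_k\le b}\!\!|e(t_k)|^2,\qquad J(a,b)=E(a,b)+\lambda h\!\!\sum_{a\le t_k<b}\!\!\|u(k)-u(k-1)\|_R^2.\tag{3}$$
Let $V_L(a)$ be the minimum of $J(a,a+L)$, starting from the state and previous switch position at the grid time $a$. It is nondecreasing in $L$. A minimizing trajectory is called a *plan*. Problem (2) computes a plan of length $T$.

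Let $\tau$ be the least positive multiple of $h$ with $\tau^{2d+1}\ge\lambda h$. Thus $\tau=h$ exactly when $\lambda\le h^{2d}$. One switching adds $\lesssim\tau^{2d+1}$ to $J$, and it adds $\gtrsim\tau^{2d+1}$ if $\tau>h$. We always take $\tau$ small.

### B. Problem formulation

We want to bound the average cost, the RMS error and the switching frequency,
$$\mathcal J=\limsup_{t\to\infty}\frac{J(0,t)}t,\qquad \mathcal E=\limsup_{t\to\infty}\Big(\frac1t\int_0^t|e|^2\Big)^{1/2},\qquad f=\limsup_{t\to\infty}\frac{S(t)}t,$$
where $S(t)$ counts the switchings up to time $t$. We also want to bound the peak error, including its intersample values.

By A2, the state $z$ has linear coordinates $(\xi,\eta)$, where $\xi$ is the jet of $e$, in which
$$e^{(d)}=v-\bar v+Dz,\qquad \dot\eta=Z\eta+He.\tag{4}$$
Here $D=CA^d$ and $Z$ is Hurwitz. This is the Byrnes–Isidori form [17]. Let $\rho(t)$ be the gauge of $e$ at $t$.

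By A1, any sufficiently large Lyapunov ellipsoid $\mathbb B$ for $z$ is invariant under all inputs in $\operatorname{conv}\mathbb V$, and is entered within time $K\log(2+|z(0)|)$. We fix one. In $\mathbb B$, both $e^{(d)}$ and $\rho$ are bounded. Taylor's formula and (4) then give, for some $\alpha>0$,
$$\rho(t)\lesssim\rho(s)+|t-s|,\qquad |z(t)|\lesssim\exp(-\alpha(t-s))|z(s)|+\sup_{[s,t]}\rho,\tag{5}$$
the second for $t\ge s$.

Suppose two inputs applied from the same state differ by $W^{(d)}$, where $W$ has zero initial jet. Since $s^dC(sI-A)^{-1}B=I+D(sI-A)^{-1}B$, their outputs differ by
$$W+\kappa*W,\qquad \kappa(t)=D\exp(At)B,\qquad |\kappa(t)|\lesssim\exp(-\alpha t).\tag{6}$$

Fix $\delta>0$ such that all points within $3\delta$ of $\mathbb K$ lie in $\operatorname{conv}\mathbb V$. We use Hermite interpolation in the following form. A jet with entries $|q_j|\le\varepsilon\ell^{d-j}$ can be joined to the zero jet, forward or backward, in time $\ell$ by a polynomial with $|q^{(j)}|\lesssim\varepsilon\ell^{d-j}$ for $0\le j\le d$. In particular, a jet of gauge at most $\sigma$ can be joined to zero in time $K\sigma$ with $|q^{(d)}|\le\delta$ and gauge $\lesssim\sigma$.

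## III. MAIN RESULTS

### A. Limits on the steady-state ripple

**Theorem III.1.** Suppose that $\bar v$ is uniformly continuous and $\mathbb K\cap\mathbb V=\emptyset$. There is $c>0$ such that every piecewise constant input with values in $\mathbb V$ and switching frequency $f$ satisfies
$$\liminf_{t\to\infty}\frac1t\int_0^t|e|\ge c(1+f)^{-d}.$$
In particular, every admissible input, and hence every limit cycle, has $\mathcal E\gtrsim h^d$.

*Proof.* Cut time into cells of length $\ell=\ell_0/(1+f)$. Choose $\ell_0\le1/2$ so that $\bar v$ varies on a cell by less than half of $\operatorname{dist}(\mathbb K,\mathbb V)$. Asymptotically, at least half of the cells contain no switching. On such a cell $I$, multiply the first equation of (4) by a rescaled nonnegative bump function and integrate by parts. This gives
$$\ell\lesssim\ell^{-d}\int_I|e|+\int_I|\eta|.$$
Sum over these cells and use $\int_0^t|\eta|\lesssim|z(0)|+\int_0^t|e|$. ∎

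### B. Construction of input sequences

**Lemma III.2.** Let $w$ be measurable with $|w-\bar v|\le2\delta$ on $[a,\infty)$, where $a$ is a grid time. There is an admissible input $v$, switching only at times in $a+\tau\mathbb Z$, such that the solution of $W^{(d)}=v-w$ with zero jet at $a$ has gauge $\lesssim\tau$ at all times.

*Proof.* Rescale so that $\tau=1$. Any function $g$ with values in $\operatorname{conv}\mathbb V$ can be rounded so that $\int(v-g)$ stays bounded. Indeed, write each unit-cell average of $g$ as a convex combination of levels, and always apply the level whose accumulated weight most exceeds its number of uses. After each step these deficits sum to zero and exceed $-1$, so they are bounded.

Now work in blocks of integer length $M$, with the norm $\|W\|=\max_{j<d}M^{j-d}|W^{(j)}|$. On each block let $q$ join the initial jet of $W$ to zero, so that $|q^{(d)}|\le K\|W\|$. Round $g=w+q^{(d)}$ as above. Then $|(W-q)^{(j)}|\le KM^{d-1-j}$ on the block, so $\|W\|\le K/M$ at its end. If $K^2/M\le\delta$, then $g$ stays in $\operatorname{conv}\mathbb V$ on every block, and the induction continues. ∎

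For a small constant $\delta_1>0$, put $\Phi(a)=\rho(a)^{2d+1}$ if $|z(a)|\le\delta_1$, and $\Phi(a)=1$ otherwise. We take $\delta_1$ so small that $|z|\le2\delta_1$ implies $\rho\le1$ and $|Dz|\le\delta$.

**Lemma III.3.** If $\delta_1$ is small enough, then for all states in $\mathbb B$ and all $L$,
$$V_L(a)\lesssim\Phi(a)+(L+\tau)\tau^{2d}.$$

*Proof.* Let $|z(a)|\le\delta_1$. Let $q$ join $\xi(a)$ to zero in time $K\rho(a)$ with $|q^{(d)}|\le\delta$, and vanish afterwards. By (4), there is a trajectory $\hat z$ from $z(a)$ with error $q$ and input $w=\bar v+q^{(d)}-D\hat z$. It satisfies $|\hat z|\lesssim|z(a)|+\rho(a)$, so $|D\hat z|\le\delta$ if $\delta_1$ is small.

Round $w$ by Lemma III.2. By (6), the resulting error is $q+O(\tau^d)$, and there are at most $1+L/\tau$ switchings. This gives the bound. For other states, first take $w=\bar v$ for a fixed time, until $|\hat z|\le\delta_1$. ∎

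The next lemma replaces a piece of a trajectory while preserving the first $d$ integrals of its input exactly.

**Lemma III.4.** There is $K_1$ with the following property. Suppose an admissible trajectory with input $v$ has $|Dz|\le\delta$ between grid times $a<b$, and $\rho(a),\rho(b)\le\sigma$, where $\tau\le\sigma\le(b-a)/K_1$. Then there is an admissible input $v'$ on $[a,b)$ such that:

- it has $\lesssim(b-a)/\tau$ switchings;
- $v'-v=W^{(d)}$, where $W$ has zero jets at $a$ and $b$;
- $p=e+W$ satisfies $|p|\lesssim\sigma^d$ within distance $K\sigma$ of $a$ and $b$, and $|p|\lesssim\tau^d$ elsewhere.

*Proof. Step 1: correctors.* Put $\nu=\tau/h$. For $0\le j<d$ and levels $v_0,v_1$, a *$j$-block* consists of $2^j$ cells of length $d\tau$. For $I\subset\{1,\dots,j\}$, the cell with number $\sum_{i\in I}2^{i-1}$ carries $v_0$ if $|I|$ is even, and $v_1$ otherwise.

Given integers $0\le n_0,\dots,n_j\le\nu$, exchange $v_0$ and $v_1$ on the intervals of length $n_0h$ starting at $\sum_{i\in I}(2^{i-1}d\nu+n_i)h$. Each such interval lies in its own cell. The change of input has Laplace transform
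$$(v_1-v_0)\frac{1-\exp(-sn_0h)}s\prod_{i=1}^j\Big(1-\exp\big(-s(2^{i-1}d\nu+n_i)h\big)\Big).$$
After the block, its first $j$ iterated integrals therefore vanish, and the next one equals
$$h^{j+1}n_0\prod_{i=1}^j(2^{i-1}d\nu+n_i)\,(v_1-v_0).$$

Interchanging $v_0$ and $v_1$ reverses the sign. By inclusion–exclusion, a fixed list of $2^j$ blocks can thus produce $h^{j+1}n_0n_1\cdots n_j(v_1-v_0)$. Every integer in $[0,\nu^{j+1}]$ is a sum of $j+1$ such products, by expansion in base $\nu$. By A3, every $l\in\Lambda$ is a combination of differences of levels with nonnegative integer coefficients $\lesssim|l|$.

Hence, for each $M$, there is a list of $j$-blocks, independent of $\nu$, that can be modified to produce any $(j+1)$-fold integral in $h^{j+1}\Lambda$ of norm at most $M\tau^{j+1}$, with the lower integrals zero. Call it a *corrector of order $j$ and range $M$*.

*Step 2: approximate matching.* Put $\phi=Dz-\bar v$ along the given trajectory, so that $e^{(d)}=v+\phi$. For any input $v'$, let $p$ solve $p^{(d)}=v'+\phi$ with the jet of $e$ at $a$. We must make $p$ and $e$ have the same jet at $b$.

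On a final interval $[b',b]$, let $v'$ consist of unmodified correctors of orders $0,\dots,d-1$, with constant ranges $M_0,\dots,M_{d-1}$ chosen below. Thus $b-b'\lesssim\tau$. On this interval let $q$ solve $q^{(d)}=v'+\phi$ with the jet of $e$ at $b$. Its gauge is $\lesssim\sigma$.

Extend $q$ to $[a,b']$ by two Hermite polynomials of duration $K\sigma$, separated by zero, so that $|q^{(d)}|\le\delta$ there and $q$ has the jet of $e$ at $a$. This is possible if $K_1$ is large. On $[a,b')$, obtain $v'$ by rounding $q^{(d)}-\phi$ with Lemma III.2.

The residual $r=p-q$ has gauge $\lesssim\tau$ on $[a,b']$, with a constant independent of the ranges. On $[b',b]$ it is a polynomial of degree less than $d$.

*Step 3: exact matching.* Suppose the correctors of order less than $j$ have been modified so that, from the start of corrector $j$ onward, $r$ is a polynomial of degree at most $d-1-j$. At that start its gauge is at most $G_j\tau$, where $G_j$ depends only on $M_0,\dots,M_{j-1}$.

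Since $q$ and $e$ have the same jet at $b$, the value $r^{(d-i)}(b)$ is the $i$-fold integral of $v'-v$ over $[a,b]$. The first $j$ of these integrals vanish. The successive values of $v'-v$ are the coefficients of a polynomial $g(\zeta)$, and they lie in $\Lambda$. Hence $g=(1-\zeta)^j\tilde g$, where $\tilde g$ also has coefficients in $\Lambda$.

The $(j+1)$-fold integral is therefore $h^{j+1}\tilde g(1)\in h^{j+1}\Lambda$. It equals the constant $r^{(d-1-j)}$, whose norm is at most $(G_j\tau)^{j+1}$. With $M_j=G_j^{j+1}$, corrector $j$ cancels it. After $d$ stages, $r$ has zero jet at $b$, and its gauge has stayed $\lesssim\tau$. Take $W=p-e$. ∎

If switching times may be real numbers, a corrector produces every vector within its range, and no lattice condition arises. With $\phi=-\bar v$ constant and $\tau=\sigma$, the same proof then gives the following fact.

**(F)** For $e^{(d)}=v-\bar v$, any two jets of gauge at most $\sigma$ can be joined in time $K\sigma$, with $|e|\lesssim\sigma^d$ and a bounded number of switchings.

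### C. Convergence analysis

In the next three lemmas, trajectories lie in $\mathbb B$.

**Lemma III.5.** Let $dh\le\ell\le b-a$.

(a) If $E(a,b)\le\ell^{2d+1}$, then $\rho\lesssim\ell$ on $[a,b]$.

(b) If $E(a,b)\le\ell^{2d}(b-a)$, then $\rho\lesssim\ell$ at some grid time in $(a,b]$.

(c) $\int_a^b|e|^2\lesssim E(a,b)+(b-a)h^{2d}$.

*Proof.* An interval $(s,s+\ell]$ contains $k=\lfloor\ell/(dh)\rfloor$ disjoint progressions of $d$ grid times with step $kh\ge\ell/(2d)$. On one of them, $\sum|e|^2\le2dE(s,s+\ell)/\ell$. Lagrange interpolation at these points, applied to the Taylor polynomial of $e$, gives
$$\ell^j\sup_{[s,s+\ell]}|e^{(j)}|\lesssim\big(E(s,s+\ell)/\ell\big)^{1/2}+\ell^d,\qquad 0\le j<d.\tag{7}$$
This proves (a). For (b), apply (7) to the cheapest of $\lfloor(b-a)/\ell\rfloor$ disjoint subintervals. For (c), apply it to a partition into intervals of length between $dh$ and $2dh$. ∎

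By equivalence of norms on polynomials, (7), (a) and (b) also hold for any function with bounded $d$-th derivative, with $E=\int|e|^2$ and $h=0$.

Fix a grid time $t$ and $\theta\in(0,1)$. A pair of grid times $(a,b)$ is *good at scale $L$* if
$$a\in[t-2L,t-L],\qquad b\in[t+L,t+2L],\qquad \rho(a),\rho(b)\le\theta L.$$
In the *one-sided* version we take $b=t$ and impose nothing on $\rho(b)$.

**Lemma III.6.** Given $K_0$, the following holds for all sufficiently small $\theta$, in both versions. Let $h\le\mu\le\theta^2L_0$, and suppose that a good pair exists at scale $L_0$. Suppose also that every good pair at a scale $L\in[\mu/\theta^2,L_0]$ satisfies
$$E(a,b)\le K_0\big((\theta L)^{2d+1}+L\mu^{2d}\big).$$
Then $\rho(t)\lesssim\mu/\theta^2$.

*Proof.* At these scales, $E(a,b)\le2K_0(\theta L)^{2d+1}$. Apply Lemma III.5(b) to $(t-L,t-L/2]$, and in the two-sided version also to $(t+L/2,t+L]$. It gives grid times with $\rho\lesssim\theta^{1+1/(2d)}L$. For small $\theta$, these form a good pair at scale $L/2$. Continue until $L<\mu/\theta^2$, and then use (5). ∎

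**Lemma III.7.** Given $K_0$, there are $c_0$ and $L_*$ with the following property. Let $t$ be a grid time and $\mu\ge h$, and suppose that
$$E(a,t)\le K_0\big(\Phi(a)+(t-a+\mu)\mu^{2d}\big)\tag{8}$$
for all grid times $a\in[t-L,t]$. Then $|z(t)|\le\delta_1$ and $\rho(t)\lesssim\mu$ in each of these cases:

(a) $\mu\le c_0L$, and $|z|\le\delta_1$ and $\rho\le c_0L$ on $[t-L,t]$;

(b) $L\ge L_*$ and $\mu\le c_0$.

*Proof.* Case (a) is the one-sided Lemma III.6 with $L_0=L/2$.

For (b), fix a small $\varepsilon>0$. Take $L_*=k\ell+2$ with $k$ and $\ell$ large, and then take $\mu$ so small that $(L_*+1)\mu^{2d}\le\varepsilon$. By (8), one of the $k$ consecutive intervals of length $\ell$ in $[t-L_*+1,t-1]$ has $E\le2K_0/k$. By Lemma III.5(a) and (5), its last grid time $a$ has $|z(a)|\le\varepsilon$, provided $k$ and $\ell$ are large and $\mu$ is small.

Now (8) gives $E(a,t)\lesssim\varepsilon$. Hence $\rho$ and $|z|$ are $\lesssim\varepsilon^{1/(2d+1)}$ on $[a,t]$. Apply case (a) with $L=1$, and finally decrease $c_0$. ∎

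**Theorem III.8.** Under A1–A4, there are $T_0,\tau_0,K,c>0$ such that, if $T=Nh\ge T_0$ and $\tau\le\tau_0$, every closed-loop trajectory of (1), (2) satisfies:

(i) $\mathcal J\le K\tau^{2d}$, $\ \mathcal E\le K\tau^d$ and $f\le K/\tau$;

(ii) $|e(t)|\le K\sqrt T\,\tau^d$ for all $t\ge K\log(2+|z(0)|)$;

(iii) if $|z(0)|\le c$, then $\rho(t)\le K\big(\rho(0)+(T\tau^{2d})^{1/(2d+1)}\big)$ for all $t\ge0$.

*Proof.* We may assume $z(0)\in\mathbb B$. Write $V=V_T$.

*Step 1: average bounds.* Every tail of a plan is a plan. By Lemma III.3, a plan of length $T-h$ ending at $t$ therefore satisfies (8) with $\mu=\tau$. With $T_0=L_*+1$, Lemma III.7(b) gives $\rho(t)\lesssim\tau$.

Holding the last input for one more step costs $h|e(t+h)|^2\lesssim h\tau^{2d}$. Thus $V_T\le V_{T-h}+Kh\tau^{2d}$ at every state in $\mathbb B$. In closed loop we have $V_T(t_k)=J(t_k,t_{k+1})+V_{T-h}(t_{k+1})$. Summing gives
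$$J(a,b)+V(b)\le V(a)+K(b-a)\tau^{2d}.\tag{9}$$
This bounds $\mathcal J$, and Lemma III.5(c) then bounds $\mathcal E$. If $\tau=h$, the bound on $f$ is trivial. Otherwise, each switching costs $\gtrsim\tau^{2d+1}$, and the bound follows from that on $\mathcal J$.

*Step 2: convergence.* Put $\mu=(T\tau^{2d})^{1/(2d+1)}\ge\tau$. If $\mu$ exceeds a fixed small constant, (ii) and (iii) hold because $\mathbb B$ is bounded. So assume that $\mu$ is small.

By (9) and Lemma III.3, the closed loop satisfies (8) with this $\mu$. After a fixed time, Lemmas III.7(b) and III.3 therefore give
$$|Dz|\le\delta,\qquad\rho\lesssim\mu,\qquad V\lesssim T\tau^{2d}.$$
If $|z(0)|\le\delta_1$, then up to that time (8) gives $E\lesssim\rho(0)^{2d+1}+\mu^{2d+1}$. Lemma III.5(a) now proves (iii).

*Step 3: peak bound.* Let a closed-loop piece $[a,b]$ satisfy the hypotheses of Lemma III.4, with $L=b-a\le1$. Put $G=\sigma^{2d+1}+L\tau^{2d}$. By Lemmas III.4 and III.5(c),
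$$\|W\|_{L^1}^2\le L\int_a^b|p-e|^2\lesssim L\big(E(a,b)+G\big).$$

Starting at $a$, apply $v'$ and then the input of the closed-loop plan at $b$. By (6), the resulting error is $p+\kappa*W$ on $[a,b]$. Afterwards it is the error of that plan plus $\kappa*W$. Since $h\sum_k|(\kappa*W)(t_k)|^2\lesssim\|W\|_{L^1}^2$, the Cauchy–Schwarz inequality yields
$$V(a)\le V(b)+K\big(G+\|W\|_{L^1}^2+\|W\|_{L^1}V(b)^{1/2}\big).$$
Insert this into (9). If $L$ is below a small constant $L_1$, the terms containing $E(a,b)$ on the right can be absorbed, and
$$E(a,b)\lesssim\sigma^{2d+1}+L\big(\tau^{2d}+V(b)\big).\tag{10}$$

Put $\mu_1=(T\tau^{2d})^{1/(2d)}$. We apply the two-sided Lemma III.6 with $L_0=L_1/4$, with $\mu_1$ in place of $\mu$, and with $\theta\le2/K_1$. Step 2 supplies a good pair at scale $L_0$ and the bound $V\lesssim\mu_1^{2d}$. Inequality (10) supplies the remaining hypothesis. Hence $\rho\lesssim\mu_1$ at grid times, and by (5) between them. This is (ii). ∎

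Under the hypotheses of Theorem III.1, these bounds are sharp:
$$\mathcal E\asymp\tau^d,\qquad f\asymp1/\tau.$$
No input that switches at most as often has a smaller error by more than a constant factor. For $\lambda\le h^{2d}$, the controller is within a constant factor of the best limit cycle of any period. For larger $\lambda$, we obtain the tuning law $f\asymp(\lambda h)^{-1/(2d+1)}$.

Much shorter horizons suffice close to the reference.

**Theorem III.9.** Under A1–A4, there is $c>0$ such that, if $T\le T_0$, $\tau\le cT$, $\rho(0)\le cT$ and $|z(0)|\le c$, then the bounds in Theorem III.8(i) hold, and $|e(t)|\le K\tau^d$ for all $t\ge2T$.

*Proof.* Fix a small $\varepsilon$, and then take $c\le\varepsilon^2$ much smaller. Put $\mu=(T\tau^{2d})^{1/(2d+1)}\le c^{2/3}T$. Let $t$ be a grid time such that $\rho\le\varepsilon T$ at all earlier grid times. By (5), $\rho\lesssim\varepsilon T$ and $|z|\lesssim\varepsilon$ on $[0,t]$.

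By Lemmas III.3 and III.5(a) and (5), the same bounds hold along every plan of length $T-h$ issued from these states. Step 1 above therefore works with case (a) of Lemma III.7. It gives (9), and hence (8), on $[0,t]$.

If $t\ge T$, Lemma III.7(a) gives $\rho(t)\lesssim\mu$. If $t<T$, then $E(0,t)\lesssim(c^{2/3}T)^{2d+1}$. Lemma III.5(a), or (5) when $t$ is too small for that lemma, then gives $\rho(t)\lesssim c^{2/3}T$. In both cases $\rho(t)\le\varepsilon T$.

By induction, these estimates hold at all times. The average bounds follow from (9). After time $T$ we have $\rho\lesssim\mu$ and $V\lesssim\tau^{2d}$, so Step 3 applies with $\mu_1=\tau$ and $L_0=\min\{T,L_1\}/4$. ∎

### D. Asymptotic optimality

When sampling is fast relative to switching, even the constant factor disappears. Let $\mathcal J^*$ be the infimum of $\mathcal J$ over all admissible inputs and initial states.

**Theorem III.10.** Assume A1–A4. Let the reference be constant and in general position, meaning that $\bar v$ is not in the affine hull of any $m$ levels. Let $\tau\to0$ and $h/\tau\to0$, with $T$ in a bounded subset of $[T_0,\infty)$. Then, for some constant $c_*>0$ and uniformly over closed-loop trajectories,
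$$\mathcal J=(c_*+o(1))\tau^{2d},\qquad \mathcal J^*=(c_*+o(1))\tau^{2d}.$$
In particular, $\mathcal J/\mathcal J^*\to1$.

*Proof. Step 1: the limit problem.* Consider $e^{(d)}=v-\bar v$ with cost $\int|e|^2+\sum\|\Delta u\|_R^2$. An input is now a locally finite list of switch positions, held for nonnegative real durations.

Let $F(L)$ be the infimum of the cost on an interval of length $L$, with free initial jet and position. This function is superadditive. It is $\lesssim L+1$ by Lemma III.2, and $F(1)>0$ because $\bar v\notin\mathbb V$. Hence $F(L)/L\to c_*\in(0,\infty)$.

Rescale trajectories of (1) to $\tau^{-d}e(\tau t)$, and divide their costs by $\tau^{2d+1}$. Note that $\lambda h/\tau^{2d+1}\to1$. Consider rescaled trajectories on a fixed interval, with bounded costs and $z\to0$. Their jets are bounded by (7), and so are their numbers of switchings. A subsequence therefore converges, together with its cost, to a trajectory of the limit problem.

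Conversely, any input of the limit problem is approximated, together with its cost, by rounding its durations to positive multiples of $h/\tau$.

*Step 2: lower bound.* It suffices to consider inputs with $\mathcal J\lesssim\tau^{2d}$. Lemma III.5(a) gives $\rho(t)\lesssim E(t,t+1)^{1/(2d+1)}+h$ in $\mathbb B$. By Jensen's inequality and (4), the long-run mean of $|z|$ is $o(1)$.

Fix an integer $L$ and cut time into windows of length $L\tau$. On all but a vanishing fraction of them, $z$ is uniformly $o(1)$. By Step 1, each such window has rescaled cost at least $F(L)-o(1)$. Letting $L\to\infty$ gives $\liminf\mathcal J^*/\tau^{2d}\ge c_*$.

*Step 3: the end of a plan.* Take closed-loop states at late times, and plans of length $T-h$ from them. Shift time so that these plans end at $0$. By the derivation of (9), it suffices to prove $\limsup\tau^{-2d}|e(0)|^2\le c_*$.

By Step 2 of the proof of Theorem III.8, Lemma III.5(a) and (5), both $\rho$ and $z$ tend to zero uniformly along these plans. For a fixed integer $L\ge1$, inequality (8) holds at $t=-L\tau$ with $\mu=L^{1/(2d+1)}\tau$. Lemmas III.7(a) and III.3 then give $J(-L\tau,0)\lesssim L\tau^{2d+1}$.

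By Step 1, every sequence of such plans has a rescaled subsequence converging to a trajectory $e$ of the limit problem on $(-\infty,0]$. Its cost on $[-L,0]$ is $\lesssim L$. Whenever $a<0$ is not a switching instant, it is optimal on $[a,0]$ for its initial jet and position, with the right end free. We show that $|e(0)|^2\le c_*$.

*Step 4: an identity for the terminal error.* Put
$$\psi(t)=\frac2{(d-1)!}\int_t^0(s-t)^{d-1}e(s)\,ds.$$
Then $\psi^{(d)}=2(-1)^de$, and $\psi$ has zero jet at $0$. Shifting a switching instant $s<0$ does not change the switching cost. Optimality therefore gives $\langle\psi(s),\Delta v(s)\rangle=0$, where $\Delta v(s)$ is the net jump.

Let $g(t)=(t-a)\dot e(t)-d\cdot e(t)$. As a measure, $g^{(d)}$ is $t-a$ times the jump measure of $v$, so it integrates to zero against $\psi$. Also $g^{(j)}(a)=(j-d)e^{(j)}(a)$. Evaluate $\int_a^0 2\langle e,g\rangle$ once directly and once by $d$ integrations by parts. This gives
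$$|a|\,|e(0)|^2=(2d+1)\int_a^0|e|^2+O\Big(\sum_{j<d}|\psi^{(d-1-j)}(a)|\,|e^{(j)}(a)|\Big).\tag{11}$$

We claim that both jets are bounded along a sequence $a\to-\infty$. Fix a large $\ell$. Since the cost grows at most linearly, there are windows of length $\ell$, arbitrarily far to the left, with cost $\lesssim\ell$. On them, $\rho\lesssim\ell^{1/(2d+1)}\le\ell^{1/3}$.

In every subinterval of length $\ell^{1/2}$ of such a window, the jumps of $v$ span $\mathbb R^m$. Otherwise, the levels used would lie in the affine hull of at most $m$ of them, at a positive distance from $\bar v$. Then $e^{(d-1)}$ would change by $\gtrsim\ell^{1/2}$, which is impossible for large $\ell$.

There are only finitely many possible jumps. For large $\ell$, some basis of $\mathbb R^m$ therefore consists of vectors $\omega$ that each occur as a jump at least $d$ times in the window. Each function $\langle\psi,\omega\rangle$ then has $d$ zeros there, and its $d$-th derivative is bounded. Rolle's theorem bounds the jet of $\psi$ on the window, which proves the claim.

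*Step 5: the average cost.* Along this sequence, let $X=\int_a^0|e|^2$, and let $Y$ be the switching cost on $[a,0]$. Take a trajectory of length $L=|a|+|a|^{1/2}$ with cost at most $F(L)+1$. By Lemma III.5(b), its gauge is $\lesssim|a|^{1/(4d)}$ at some point in its first $|a|^{1/2}$ time units.

By (F), we can reach that point from the jet of $e$ at $a$ at cost $O(|a|^{3/4})$, and then follow this trajectory. Optimality gives
$$X+Y\le c_*|a|+o(|a|).$$
For fixed $k\in(0,1)$, the dilation $k^de(t/k)$ is also a trajectory of the limit problem. Hence
$$k^{2d+1}X+Y\ge F(k|a|)=c_*k|a|+o(|a|).$$
Subtracting gives $\limsup X/|a|\le c_*(1-k)/(1-k^{2d+1})$. Letting $k\to1$ yields $\limsup X/|a|\le c_*/(2d+1)$. Now (11) gives $|e(0)|^2\le c_*$. ∎

### E. Necessity of long horizons

Let $m=1$ and let the reference be constant. Put $\beta_+=\bar v-\min\mathbb V$ and $\beta_-=\max\mathbb V-\bar v$, which are both positive.

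**Lemma III.11.** Let $T$ be small, $\lambda\le T^{2d}$ and $z(t_k)\in\mathbb B$. If $|e(t_k)|\ge KT(\rho(t_k)+T)^{d-1}$ with $K$ large, the controller applies $\min\mathbb V$ when $e(t_k)>0$, and $\max\mathbb V$ when $e(t_k)<0$.

*Proof.* Let $e(t_k)>0$. By Taylor's formula, all predicted errors exceed $KT^d/2$ for every input. The impulse response is positive on $(0,T]$, with integral $\gtrsim T^d$. If the first input is not $\min\mathbb V$, lowering it to $\min\mathbb V$ therefore reduces the first sum in (2) by $\gtrsim KT^{2d}$. It increases the second term by $\lesssim\lambda$. For large $K$ this contradicts optimality. The other sign is symmetric. ∎

**Theorem III.12.** Assume A1–A4, with $m=1$, $d\ge3$ and a constant reference. There are $T_1,K_2,c>0$ such that, if $T\le T_1$ and $\lambda\le T^{2d}$, every closed-loop trajectory starting from
$$\eta=0,\qquad e=\dots=e^{(d-2)}=0,\qquad e^{(d-1)}=K_2T$$
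satisfies $\sup_t|e(t)|\ge c$.

*Proof.* Call $s$ a *crossing* if $e(s)=0$ and $\dot e(s),\dots,e^{(d-1)}(s)$ are all nonnegative or all nonpositive. We claim that, for large $K_2$, a crossing with $\rho(s)\ge K_2T$ and $|z(s)|\le1/K_2$ is followed by one at which $|e^{(d-1)}|$ is at least $3/2$ times as large.

Otherwise, take counterexamples with $K_2\to\infty$, say with nonnegative derivatives. Put $\sigma=\rho(s)$, so that $\sigma\to0$ and $T/\sigma\to0$. A subsequence of $\sigma^{-d}e(s+\sigma t)$ converges locally uniformly, with $d-1$ derivatives, to a function $q$.

The numbers $a_j=q^{(j)}(0)$ are nonnegative and not all zero, so $q$ is initially positive. By (4) and Lemma III.11, $q^{(d)}=-\beta_+$ wherever $q>0$. Thus
$$q(t)=\sum_{j=1}^{d-1}\frac{a_jt^j}{j!}-\frac{\beta_+t^d}{d!}$$
up to the first positive zero $t_*$ of this polynomial. Write $(j)_i=j(j-1)\cdots(j-i+1)$. Since $q(t_*)=0$,
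$$t_*^{\,i}q^{(i)}(t_*)=\sum_{j=1}^{d-1}\frac{a_jt_*^{\,j}}{j!}\big((j)_i-(d)_i\big)<0,\qquad 1\le i<d.$$
Also $\beta_+t_*\ge d\,a_{d-1}$, so $|q^{(d-1)}(t_*)|\ge(d-1)a_{d-1}\ge2a_{d-1}$. As $q^{(d-1)}(t_*)\ne0$, its modulus strictly exceeds $\frac32a_{d-1}$. The approximating trajectories therefore have the required crossing, a contradiction.

Time $0$ is a crossing, and $\rho\ge|e^{(d-1)}|$. The growth thus continues until $|z|>1/K_2$. On the other hand, if $\sup|e|=\varepsilon\le1$, then Lemma III.5(a) and (5) give $|z|\lesssim K_2T+\varepsilon^{2/(2d+1)}+h$. For small $T_1$, this forces $\varepsilon\ge c$. ∎

Suppose $\lambda\le h^{2d}$ and $h\to0$. By Theorem III.8(iii), the horizon $N=\lceil T_0/h\rceil$ keeps small errors small. With any horizon $N=o(1/h)$, a vanishing initial error grows to a fixed size. So the order $1/h$ is exact for these plants.

## IV. APPLICATION TO POWER AMPLIFIERS

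### A. Amplifier model

In the amplifier of [1], the output current depends on the two switches through $v=S_p-S_n\in\{-1,0,1\}$. We neglect the parasitic resistance, which produces a zero with a time constant of about 25 ps. The common mode affects neither the output nor the cost. With the circuit symbols of [1], the differential mode has transfer function
$$\frac{V_{bus}}{LCL_ms^3+LCR_ms^2+(L_m+2L)s+R_m}.$$
Thus $n=d=3$, and the poles are approximately $-498$ and $-1.1\pm2.39\cdot10^5\,i$, in $\mathrm{s}^{-1}$. The 6 A reference corresponds to $\bar v=1/6$. All theorems of Section III apply to this model.

### B. Standard FCS-MPC performance

For such plants, the failure of short horizons is permanent, and it occurs at start-up.

**Theorem IV.1.** Assume A1–A4, with $m=1$, $n=d=3$ and a constant reference $y_{ref}\ne0$. Let $A$ have characteristic polynomial
$$P(s)=(s+\alpha_1)\big((s+\alpha_2)^2+\omega^2\big),\qquad\alpha_1>\alpha_2>0,\quad\omega>0.$$
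There are $T_1,c>0$ such that, if $T\le T_1$ and $\lambda\le T^6$, every closed-loop trajectory from $x(0)=0$ satisfies $\liminf_{t\to\infty}\frac1t\int_0^t|e|\ge c$.

*Proof.* Take $\mathbb B$ large enough to contain the initial state. With $\gamma=(\alpha_1+2\alpha_2)/3$, we have $P(s-\gamma)=s^3+b_1s+b_0$, where $b_0>0$. Put
$$e_1=\dot e+\gamma e,\qquad e_2=\dot e_1+\gamma e_1,\qquad \Psi=\tfrac12e_1^2-ee_2-\tfrac12b_1e^2.$$
Then $|\Psi|\lesssim\rho^4$. With $\beta=\min\{\beta_+,\beta_-\}$, direct differentiation and Lemma III.11 give
$$\dot\Psi+2\gamma\Psi=b_0e^2-e(v-\bar v)\ge\beta|e|-KT.$$

By Taylor's formula, $\ell^j|e^{(j)}(t)|\lesssim\ell^{-1}\int_t^{t+\ell}|e|+\ell^3$ for $j<3$. So there is a constant $k>0$ such that $\ell\le k\rho(t)$ implies $\int_t^{t+\ell}|e|\ge\ell^4$, and hence
$$\Psi(t+\ell)\ge\exp(-2\gamma\ell)\big(\Psi(t)+\beta\ell^4\big)-KT\ell.\tag{12}$$

Choose $K_3$ such that $\Psi\ge K_3\ell^4$ implies $\ell\le k\rho$. If $\ell$ is small, and $T$ is small depending on $\ell$, then (12) shows that $\Psi(t)\ge K_3\ell^4$ implies $\Psi(t+\ell)\ge K_3\ell^4$. Once this inequality holds, the long-run mean of $|e|$ is at least $\ell^3$. It remains to show that $\Psi$ reaches a positive value independent of $T$.

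Assume $y_{ref}>0$; the other sign is symmetric. Let $e_*$ be the error under the constant input $\max\mathbb V$. It starts negative and has a positive limit, so it has a first zero $s_0$. Its derivative is a nonzero multiple of the impulse response $g$, which solves
$$\ddot g+2\alpha_2\dot g+(\alpha_2^2+\omega^2)g=\exp(-\alpha_1t),\qquad g(0)=\dot g(0)=0.$$
If $g(s_0)=\dot g(s_0)=0$, integration by parts gives $\int_0^{s_0}\exp((\alpha_2-\alpha_1+i\omega)t)\,dt=0$. This is impossible, because $\alpha_1\ne\alpha_2$.

Hence $e_*$ has positive gauge at $s_0$, and its value of $\Psi$ there is $\dot e_*^2/2\ge0$. By Lemma III.11, the closed-loop jet at $s_0$ tends to that of $e_*$ as $T\to0$. One application of (12), with a fixed step, gives the required positive value. ∎

Consequently, for $\lambda\le h^6$, a horizon $N=\lceil T_0/h\rceil$ gives a peak ripple of order $h^3$. Any horizon $N\le T_1/h$ leaves a mean error bounded below independently of $h$. Raising the sampling frequency at fixed $N$ thus eventually causes a start-up failure.

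At the 400 kHz used in [1], the natural unit of ripple is $V_{bus}h^3/(LCL_m)\approx16$ mA. The ripples reported there are 18–19 mA for the standard controller and 2.6 mA for the optimal cycle of period six. That example switches on the time scale of the sampling, where our results allow a constant gap. We have not evaluated our constants, so this is only a comparison of scales.

## V. CONCLUSIONS

For stable minimum-phase plants satisfying A1–A4, standard FCS-MPC with a horizon of order $1/h$ converges globally to a ripple of order $\tau^d$, without terminal ingredients or a precomputed limit cycle. For constant references in general position, this order is optimal, and the average cost is asymptotically minimal when sampling is fast relative to switching. For single-input plants of relative degree at least three, with constant references and small switching weights, the order of the horizon cannot be reduced. Non-minimum-phase plants, state constraints and the shortest sufficient horizon for $d\le2$ are not covered.
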